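\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{Relaxing Stationarity in Short Panels:\\ Identification and Undetectable Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far time stationarity of the errors can be relaxed in a linear panel model with unrestricted individual effects and a fixed number of periods. Outcomes are assumed to have a finite exponential moment of some order $L$. For an arbitrary class of error distributions we determine, up to boundary cases, the wrong slopes at which the residuals can be exactly stationary. The answer depends on the class only through the exponential means $\lambda^{-1}\log\E e^{\lambda V_t}$, $|\lambda|\le L$, where $\lambda=0$ gives the ordinary mean. This has two main consequences. First, suppose the regressors are bounded and satisfy the within rank condition. An assumption that is implied by stationarity and treats the periods symmetrically then identifies the slope at every stationary distribution if and only if it holds one exponential mean constant over time. If it is also free of units of measurement, it identifies the slope only when it implies the classical mean restriction. Second, with two periods and finitely supported regressors, we find the exact minimax bias, over any symmetric class of errors, among procedures that are consistent under stationarity. A contrast of exponential means attains it. Unlike stationarity, exponential-mean restrictions allow the slope to differ between the upper and lower parts of the outcome distribution.
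\end{abstract}

\noindent\textbf{Keywords:} panel data; stationarity; fixed effects; quantile regression; identification; minimax bias.

\noindent\textbf{JEL classification:} C14, C18, C23.

\section{Introduction}
\label{sec:intro}

In a short panel the individual effects cannot be estimated, so the slope must be recovered from some feature of the error distribution that stays fixed over time. The mean is such a feature. A quantile is generally not enough \citep{rosen2012,kt2026b}. \citet{kt2026a} obtain a fixed-$T$ quantile estimator by holding the entire error distribution fixed, and they prove that this has a price: the slope can no longer vary across quantiles. They also point out that their estimator needs less than full stationarity, and that their specification test misses some departures from it. Two questions follow. How much of stationarity is needed for identification? And when stationarity fails, how wrong can the slope be while the data show no sign of the failure?

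We study both questions in the model
\begin{equation}
Y_{it}=X_{it}'\beta+A_i+V_{it},\qquad t=1,\ldots,T,
\label{eq:model}
\end{equation}
where $T\ge2$ is fixed and $A_i$ may be related to the regressors in any way. An assumption on the errors is represented by a set $\M$ of distributions for $(V_{i1},\ldots,V_{iT})$, from which each individual may have a different member. We impose no convexity, continuity or dimension condition on $\M$. We do assume throughout that the outcomes have a finite exponential moment of some order $L>0$, given the regressors. The results are expressed through the \emph{exponential means}
\begin{equation}
K_\lambda(F)=\frac1\lambda\log\int e^{\lambda v}\,dF(v),\qquad K_0(F)=\int v\,dF(v),\qquad |\lambda|\le L.
\label{eq:K}
\end{equation}

The first result describes when a model with slope $\beta$ and errors in $\M$ can generate exactly the same data as a stationary model with another slope $b$. No test of stationarity has power against such a model. For each $\lambda$, comparing exponential moments across periods gives a simple necessary condition. Theorem \ref{thm:main} shows that, apart from boundary cases, these conditions are also sufficient. They can be checked one value of $\lambda$ at a time, and no other feature of $\M$ matters.

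The second result classifies identifying assumptions. Let the regressors be bounded and satisfy the within rank condition, and consider any assumption that is implied by stationarity and treats the periods symmetrically. Theorem \ref{thm:class} shows that it identifies the slope at every stationary distribution if and only if it makes $K_\lambda$ constant over time for one fixed $\lambda$. The weakest such assumptions therefore form a one-parameter family. An assumption of this kind that does not depend on the units of the outcome identifies the slope only if it implies equal means. For example, stationarity of all conditional quantiles below the 99th percentile is not enough. For this and similar restrictions, Theorem \ref{thm:conventional} shows that identification can fail with independent normal errors. With finitely supported regressors, it also rules out uniformly valid root-$n$ inference at every smooth stationary distribution with full support.

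The third result is quantitative. With two periods and a symmetric class $\M$, the supremum of the errors in $(X_{i2}-X_{i1})'\beta$ that can go undetected is
\begin{equation}
r_*=\min_{|\lambda|\le L}\ \sup_{Q\in\M}\big|K_\lambda(Q_2)-K_\lambda(Q_1)\big|,
\label{eq:rstar}
\end{equation}
where $Q_1$ and $Q_2$ are the marginals of $Q$. For finitely supported regressors, Theorem \ref{thm:minimax} converts this into the minimax bias among all procedures that are consistent under stationarity. Whatever the class, a contrast of exponential means is optimal. Finally, we note that restrictions on exponential means escape the incompatibility theorem of \citet{kt2026a}. They allow a slope $\beta(\lambda)$ that varies with $\lambda$. Under rank and moment conditions, the projection contrasts of that paper estimate it at the root-$n$ rate once the check loss is replaced by an exponential loss.

Stationarity has been a standard identifying assumption in panels since \citet{manski1987}; see \citet{cfhn2013} for nonseparable models and \citet{ghanem2017} for tests. Work on the linear quantile model takes a particular restriction as given. \citet{rosen2012} derives bounds under a quantile restriction and limits on serial dependence. \citet{kt2026b} obtain the sharp identified set under a quantile restriction that conditions on the individual effect. \citet{ahw2026} show that fixed-effects quantile regression is consistent for fixed $T$ when the slope is constant and the observations are conditionally i.i.d. Here the restriction itself varies, as the error distribution does in the theorem of \citet{chamberlain2010} that singles out the logit model. That a constant exponential moment is \emph{sufficient} for identification is known, because it gives the multiplicative-effects model of \citet{chamberlain1992} and \citet{wooldridge1999}. Our contribution is the converse and its quantitative form. The minimax bias criterion goes back to \citet{huber1964}. \citet{ak2021} and \citet{bw2022} study related criteria under local misspecification, whereas our classes need not be small.

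Exponential means appear in the classical theory of means \citep{nagumo1930} and in the theory of additive statistics \citep{mpst2024}. The latter paper, following \citet{pst2020}, shows that suitable independent noise turns a strict ranking of all exponential means into stochastic dominance. We borrow this idea, with the individual effect acting as the noise. Our Lemma \ref{lem:positive} is a version of it, and of a theorem of \citet{poincare1883} on polynomials. Observational equivalence requires exact equality of $T$ distributions rather than dominance. We obtain it from Lemma \ref{lem:system}, an analogue for measures of the positivity theorem for polynomial modules of \citet{emt2003}.

Section \ref{sec:main} gives the characterization of observational equivalence. Section \ref{sec:class} classifies identifying assumptions, and Section \ref{sec:minimax} solves the minimax problem. Section \ref{sec:estimation} discusses estimation, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

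\section{Stationarity at the wrong slope}
\label{sec:main}

\subsection{Notation and assumptions}

We drop the index $i$, write $X=(X_1',\ldots,X_T')'$ with $X_t\in\R^p$, and hold the distribution of $X$ fixed. Fix $L\in(0,\infty)$ and put $\Lambda=[-L,L]$. Let $\mathcal P$ be the set of probability laws $Q$ on $\R^T$ whose marginals $Q_t$ satisfy $\int e^{L|v|}dQ_t(v)<\infty$. An \emph{error class} is any nonempty subset $\M$ of $\mathcal P$.

\begin{assumption}[Error class]
\label{ass:class}
Equation \eqref{eq:model} holds. There is a latent individual type $W$, with values in a standard Borel space, such that $A$ is a function of $(X,W)$ and the conditional law of $V=(V_1,\ldots,V_T)$ given $(X,W)$ belongs to $\M$ almost surely.
\end{assumption}

\begin{assumption}[Tails]
\label{ass:tails}
For every $t$, $\E[e^{L|Y_t|}\mid X]<\infty$ almost surely.
\end{assumption}

The joint distribution of $(X,W)$ is otherwise unrestricted. Assumption \ref{ass:tails} concerns observables. It forces the conditional law of $V$ to lie in $\mathcal P$, so nothing is lost by taking $\M\subset\mathcal P$.

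A law of $(Y,X,W,A)$ satisfying both assumptions is called an \emph{$\M$-structure with slope $\beta$}. Two structures are \emph{observationally equivalent} if they give the same law to $(Y_1,\ldots,Y_T,X)$. Let $\mathcal S\subset\mathcal P$ be the class of laws with equal marginals. An $\mathcal S$-structure is called \emph{stationary}. As in \citet{kt2026a}, its serial dependence is unrestricted. Consequently, an observed law satisfying Assumption \ref{ass:tails} comes from a stationary structure with slope $b$ if and only if
\begin{equation}
Y_t-X_t'b\mid X\quad\text{has the same distribution for every }t.
\label{eq:obs-stationary}
\end{equation}
Necessity follows by integrating out $W$, and sufficiency by taking $W$ constant and $A=0$.

We say that $\M$ \emph{can conceal} the slope error $b-\beta$ if some $\M$-structure with slope $\beta$ is observationally equivalent to a stationary structure with slope $b$. Under that structure, an estimator that is consistent under stationarity converges to $b$. A test of stationarity rejects with probability no greater than its size, in samples of any size.

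Finally, define the increasing function
\[
u_\lambda(v)=\int_0^v e^{\lambda y}\,dy .
\]
It satisfies
\begin{equation}
u_\lambda(a+v)=u_\lambda(a)+e^{\lambda a}u_\lambda(v),
\qquad
\int u_\lambda(v-a)\,dF(v)=u_\lambda\{K_\lambda(F)-a\}.
\label{eq:u}
\end{equation}

\subsection{The characterization}

For $Q\in\mathcal P$ and $d\in\R^T$, let $m_\lambda(Q,d)\in\R^{T-1}$ have coordinates
\begin{equation}
m_{\lambda,t}(Q,d)=u_\lambda\{K_\lambda(Q_t)-d_t\}-u_\lambda\{K_\lambda(Q_1)-d_1\},\qquad t=2,\ldots,T.
\label{eq:m}
\end{equation}
This vector measures the change over time in one exponential moment of $V-d$. Put $C_\lambda(d)=\conv\{m_\lambda(Q,d):Q\in\M\}$ and
\[
\mathcal D=\{d:0\in C_\lambda(d)\text{ for all }\lambda\in\Lambda\},
\qquad
\mathcal D^\circ=\{d:0\in\operatorname{int}C_\lambda(d)\text{ for all }\lambda\in\Lambda\}.
\]

\begin{theorem}[Slope errors that can be concealed]
\label{thm:main}
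Let $\M$ be any error class, let $T\ge2$, and let $d(X)\in\R^T$ have coordinates $X_t'(b-\beta)$.
\begin{enumerate}[label=(\roman*)]
\item If $\M$ can conceal $b-\beta$, then $d(X)\in\mathcal D$ almost surely.
\item The set $\mathcal D^\circ$ is open. If $d(X)\in\mathcal D^\circ$ almost surely, then $\M$ can conceal $b-\beta$, using finitely many error laws at each value of $X$.
\item If each member of $\M$ stays in $\M$ under all sufficiently small translations of $\R^T$, then $\mathcal D=\mathcal D^\circ$.
\end{enumerate}
\end{theorem}

The substance is in part (ii). Its hypothesis allows different members of $\M$, and different weights on them, for each $\lambda$. Its conclusion is a single population in which $T$ distributions coincide exactly.

The individual effect makes this possible. Suppose the logarithm of its density changes slope very slowly. Near any given point the density is then close to an exponential function, and the outcome distribution there responds to the errors through essentially one exponential moment. Since the mix of error laws may vary with $A$, different moments can be balanced in different parts of the range of $A$. The proof makes this approximate balance exact.

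\begin{remark}[The joint distribution over time]
The equivalence in Theorem \ref{thm:main} applies to the full law of $(Y_1,\ldots,Y_T,X)$. Once \eqref{eq:obs-stationary} holds, the stationary model accommodates whatever serial dependence the data display. The class $\M$ itself may restrict dependence. For instance, all its members may have independent coordinates.
\end{remark}

\section{Identification under weaker restrictions}
\label{sec:class}

We now treat $\M$ as the maintained assumption. The \emph{identified set} at an observed law is the set of slopes of the $\M$-structures that generate it. The assumption is implied by stationarity if $\M\supseteq\mathcal S$. It is \emph{symmetric} if $\M$ is closed under permutations of the periods.

\begin{assumption}[Regressors]
\label{ass:X}
The vector $X$ is bounded. There is no $\delta\ne0$ such that $X_1'\delta=\cdots=X_T'\delta$ almost surely.
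\end{assumption}

\subsection{The weakest identifying assumptions}

For $\lambda\in\Lambda$, define
\[
\mathcal E_\lambda=\{Q\in\mathcal P:K_\lambda(Q_1)=\cdots=K_\lambda(Q_T)\}.
\]

\begin{theorem}[Classification]
\label{thm:class}
Let $\M\supseteq\mathcal S$ be symmetric, let $T\ge2$, and suppose Assumption \ref{ass:X} holds. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The identified set is a singleton at every law generated by a stationary structure.
\item The identified set is a singleton at every law generated by an $\M$-structure.
\item $\M\subseteq\mathcal E_\lambda$ for some $\lambda\in\Lambda$.
\end{enumerate}
The maximal symmetric classes containing $\mathcal S$ with these properties are exactly the classes $\mathcal E_\lambda$, $\lambda\in\Lambda$.
\end{theorem}

Call $\M$ \emph{unit-free} if it contains the law of $\sigma V$, for every $\sigma\in(0,1)$, whenever it contains the law of $V$.

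\begin{corollary}[Unit-free assumptions]
\label{cor:unit}
Under the conditions of Theorem \ref{thm:class}, a unit-free class has properties (i)--(iii) if and only if $\M\subseteq\mathcal E_0$.
\end{corollary}

Thus a symmetric, unit-free relaxation of stationarity guarantees identification only when differences of conditional means already identify the slope. Each of the following restrictions allows the mean to change, and so fails for every finite $T$:
\begin{itemize}
\item equality over time of all quantiles with index at most $1-\epsilon$;
\item equality of a trimmed mean, or of an expectile other than the mean;
\item equality of a quantile and of the expected shortfall beyond it.
\end{itemize}
The quantile contrasts of \citet{kt2026a} give little weight to extreme outcomes, but the stationarity assumption behind them cannot simply be dropped in the tails.

\begin{remark}[Scope of the classification]
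Theorem \ref{thm:class} concerns relaxations of stationarity. It does not cover models that add a restriction which stationarity does not imply, such as serial independence or the common quantile process in \citet{canay2011}. Bounded regressors are also essential, since unbounded within-individual variation can identify the slope by itself \citep{kt2026b}.
\end{remark}

\subsection{Failure in conventional designs}

Theorem \ref{thm:class} is a worst-case statement. The next result shows that the difficulty is present with ordinary error distributions. Let $\M_0$ consist of the members of $\M$ that have a bounded density with compact support in $\R^T$. The definition of $u_z$ extends to complex $z$.

\begin{theorem}[Conventional designs]
\label{thm:conventional}
Let $\M\supseteq\mathcal S$ be symmetric.
\begin{enumerate}[label=(\roman*)]
\item Suppose $X$ is bounded and $\M_0\not\subseteq\mathcal E_\lambda$ for every $\lambda\in\Lambda$. Let $Q^0\in\mathcal S$ have a positive continuous density. There is a density $h$ with the following property. If $X$, $A\sim h$ and $V\sim Q^0$ are independent, then Assumption \ref{ass:tails} holds and the identified set contains a ball around $\beta$.

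\item Suppose $X$ has finite support and that, for every $z\in\mathbb C$, there is a $Q\in\M_0$ for which $\int u_z\,dQ_t$ varies with $t$. Let $P$ be generated by any stationary structure with slope $\beta$ in which $Y$ given $X=x$ has a positive, continuously differentiable density $p_x$ with $\int\|\nabla p_x\|^2/p_x<\infty$. For every $\delta\in\R^p$ there are $\M$-structures with slopes $\beta+\delta/\sqrt n$ whose observed laws $P_n$ satisfy
\[
\|P_n^{\otimes n}-P^{\otimes n}\|_{\mathrm{TV}}\to0.
\]
\end{enumerate}
\end{theorem}

Part (i) covers independent normal errors. Part (ii) also covers normal individual effects. It implies that no confidence set with uniform coverage above one half over $\M$-structures has diameter $O_p(n^{-1/2})$ at $P$. For a unit-free class, both hypotheses on $\M_0$ hold as soon as one member of $\M_0$ has unequal means, because
\[
\int u_z(\sigma v)\,dQ_t(v)=\sigma K_0(Q_t)+O(\sigma^2).
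\]
They therefore hold for all the restrictions listed after Corollary \ref{cor:unit}.

\section{Minimax bias with two periods}
\label{sec:minimax}

Under stationarity many procedures estimate the same slope, including the quantile contrasts at every index. We ask which is least harmed when the errors are only known to lie in $\M$. Let $T=2$, write $\Delta X=X_2-X_1$, and define
\[
r(\lambda)=\sup_{Q\in\M}|K_\lambda(Q_2)-K_\lambda(Q_1)|\in[0,\infty].
\]
As a supremum of continuous functions, $r$ is lower semicontinuous. It therefore attains the minimum $r_*$ in \eqref{eq:rstar} at some $\lambda_*\in\Lambda$.

Fix $c\ne0$. A real-valued function $\theta$ of the observed law is \emph{consistent under stationarity} if it equals $c'\beta$ at every stationary structure with slope $\beta$. It can be thought of as the probability limit of an estimator. Its maximal bias is
\[
\operatorname{Bias}(\theta)=\sup|\theta-c'\beta|,
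\]
where the supremum runs over all $\M$-structures and $\beta$ is the slope of the structure.

\begin{theorem}[Undetectable bias and minimax bias]
\label{thm:minimax}
Let $T=2$ and let $\M$ be any symmetric error class.
\begin{enumerate}[label=(\roman*)]
\item The class $\M$ can conceal $b-\beta$ if $|\Delta X'(b-\beta)|<r_*$ almost surely, and only if $|\Delta X'(b-\beta)|\le r_*$ almost surely.
\item Suppose $X$ has finite support and Assumption \ref{ass:X} holds. Let the weights $(a_x)$ minimize $\sum_x|a_x|$ subject to $\sum_xa_x\Delta x=c$, with sums over the support of $X$. Among all $\theta$ that are consistent under stationarity,
\[
\min_\theta\operatorname{Bias}(\theta)=r_*\sum_x|a_x|.
\]
The minimum is attained by
\begin{equation}
\theta_*=\sum_xa_x\big\{K_{\lambda_*}(Y_2\mid X=x)-K_{\lambda_*}(Y_1\mid X=x)\big\}.
\label{eq:thetastar}
\end{equation}
\end{enumerate}
\end{theorem}

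The competitors in part (ii) may use the joint distribution of the two outcomes, combine any number of quantiles, or depend on the results of specification tests. None has a smaller maximal bias than \eqref{eq:thetastar}.

\begin{example}[A common quantile]
\label{ex:quantile}
Let $\M$ consist of the laws on $[0,w]^2$ whose marginals have a $\tau$-quantile in common. If that quantile is $q$, the stochastically smallest and largest marginals are $\tau\delta_0+(1-\tau)\delta_q$ and $\tau\delta_q+(1-\tau)\delta_w$. The difference between their exponential means is
\[
\frac1\lambda\log\frac{\tau e^{\lambda q}+(1-\tau)e^{\lambda w}}{\tau+(1-\tau)e^{\lambda q}},
\]
which is monotone in $q$. Evaluating it at $q=0$ and $q=w$ gives
\[
r(\lambda)=\max\{K_\lambda(F),\,w-K_\lambda(F)\},\qquad F=\tau\delta_0+(1-\tau)\delta_w.
\]
The two terms are equal at
\[
\lambda_\tau=\frac2w\log\frac{\tau}{1-\tau}.
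\]
If $|\lambda_\tau|\le L$, then $\lambda_*=\lambda_\tau$ and $r_*=w/2$, whatever the value of $\tau$. Differences of means give the larger value $r(0)=w\max\{\tau,1-\tau\}$ when $\tau\neq1/2$. Without a bound on the errors $r_*=\infty$, so a quantile restriction can conceal a slope error of any size. These values are unchanged if $V_1$ and $V_2$ are required to be independent.
\end{example}

\begin{example}[A bounded likelihood ratio]
Let $\M$ be defined by $e^{-\gamma}Q_1\le Q_2\le e^{\gamma}Q_1$, with $\gamma>0$. Then $r(\lambda)\le\gamma/|\lambda|$. To see that equality holds, and that $r(0)=\infty$, put small masses $\epsilon$ and $e^\gamma\epsilon$ on a distant point and the remaining mass on zero. Hence $r_*=\gamma/L$.
\end{example}

\begin{remark}[Bias and variance]
Theorem \ref{thm:minimax} ranks procedures by asymptotic bias alone. Sample exponential means can be imprecise when $|\lambda|$ is large, and their root-$n$ normality uses an exponential moment of order $2\lambda$.
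\end{remark}

\section{Estimation from exponential projections}
\label{sec:estimation}

The class $\mathcal E_\lambda$ corresponds to the regression model
\begin{equation}
K_\lambda(Y_t\mid X,W)=X_t'\beta(\lambda)+\alpha(\lambda,X,W),\qquad t=1,\ldots,T.
\label{eq:regression}
\end{equation}
Positive values of $\lambda$ emphasize high outcomes and negative values emphasize low ones. Both the slope and the individual effect may depend on $\lambda$. For example, let
\[
Y_t=X_t'\beta+A+V_t+(X_t'\gamma)^{1/2}\varepsilon_t,\qquad X_t'\gamma\ge0,
\]
where, given $(X,W)$, $V_t$ is stationary and $\varepsilon_t$ is standard normal and independent of $V_t$. Then \eqref{eq:regression} holds for all $\lambda\in\Lambda$ with $\beta(\lambda)=\beta+\lambda\gamma/2$. If instead \eqref{eq:regression} holds with a constant slope on an interval of values of $\lambda$, uniqueness of Laplace transforms gives \eqref{eq:obs-stationary}. Stationarity is thus the special case in which $\beta(\cdot)$ is flat.

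For $\lambda\neq0$, model \eqref{eq:regression} is a multiplicative-effects model for $e^{\lambda Y_t}$, so the methods of \citet{chamberlain1992} and \citet{wooldridge1999} apply. We record that the projection contrasts of \citet{kt2026a}, which build on \citet{chamberlain1982}, apply as well. Let $Z=(1,X')'$, and let $E_t$ be the selection matrix with $X_t=E_t'Z$. Replace the check loss by the LINEX loss $\ell_\lambda(v)=\int_0^vu_\lambda(y)\,dy$ \citep{zellner1986}, and define
\[
\widehat\pi_t(\lambda)=\argmin_\pi\sum_{i=1}^n\ell_\lambda(Y_{it}-Z_i'\pi),
\qquad
\widehat\beta(\lambda)=\frac1{T(T-1)}\sum_{s\ne t}E_s'\{\widehat\pi_s(\lambda)-\widehat\pi_t(\lambda)\}.
\]

\begin{proposition}[Fixed-$T$ estimation of $\beta(\lambda)$]
\label{prop:estimation}
Suppose \eqref{eq:regression} holds at $\lambda$, individuals are sampled independently from one population, $X$ is bounded, $\E[ZZ']$ is positive definite, and $\E[Y_t^2+e^{2\lambda Y_t}]<\infty$ for every $t$. Let $U_t$ be the residual from the population projection in period $t$. Then $J=\E[ZZ'e^{\lambda U_t}]$ does not depend on $t$, and
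\[
\sqrt n\{\widehat\beta(\lambda)-\beta(\lambda)\}
=\frac1{\sqrt n}\sum_{i=1}^n\sum_{s\ne t}\frac{E_s'J^{-1}Z_i\{u_\lambda(U_{is})-u_\lambda(U_{it})\}}{T(T-1)}+o_p(1).
\]
The summands have mean zero and finite variance. The estimator is therefore asymptotically normal, jointly over any finite set of such values of $\lambda$.
\end{proposition}

The linear projections need not be correctly specified, and serial dependence is unrestricted.

\section{Conclusion}
\label{sec:conclusion}

Stationarity places infinitely many restrictions on a short panel. When individual effects are unrestricted and outcomes have an exponential moment, the worst-case effect of relaxing it is nevertheless governed by one family of scalar summaries. With bounded regressors that satisfy the rank condition, a symmetric relaxation preserves identification exactly when it keeps an exponential mean constant. With two periods, the smallest range that it allows for the change in an exponential mean gives the largest undetectable bias. The same family provides slopes that vary over the outcome distribution and can be estimated from two periods.

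We have not settled the boundary cases between $\mathcal D^\circ$ and $\mathcal D$ for general classes, or the minimax bias when $T>2$.

\appendix

\section{Proofs}

\subsection{Two lemmas on convolutions}

Let $\Alg$ be the space of real signed measures on $\R$ with $\|\mu\|=\int e^{L|y|}d|\mu|(y)<\infty$. Under convolution it is a commutative Banach algebra with unit $\delta_0$. We identify a function with the measure having that density. For $\lambda\in\Lambda$, put
\[
\widetilde\mu(\lambda)=\int e^{\lambda y}\,d\mu(y).
\]
This transform is continuous in $\lambda$ and turns convolutions into products. Products, determinants and adjugates of matrices over $\Alg$ are formed with convolution as multiplication.

\begin{lemma}[Positivity]
\label{lem:positive}
Let $\mu_1,\ldots,\mu_J\in\Alg$ satisfy $\widetilde\mu_j>0$ on $\Lambda$, and let $\sigma\in\Alg$ be nonnegative. There are a positive function $k\in\Alg$ with $\log k$ Lipschitz, and constants $\epsilon,C>0$, such that
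\[
k*\mu_j\ge\epsilon k\quad(j=1,\ldots,J),\qquad k*\sigma\le Ck.
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that $\widetilde\mu_j\ge5\epsilon$ on $\Lambda$ for all $j$. Choose $N$ so large that the restriction $\varrho$ of $\sigma+\sum_j|\mu_j|$ to $\{|y|>N\}$ has $\|\varrho\|<\epsilon$. Let $\mu_j^0$ be the restriction of $\mu_j$ to $[-N,N]$. Its transform is continuous on $\R$ and exceeds $4\epsilon$ on $\Lambda$. Hence, for some $L'>L$, it is at least $3\epsilon$ on $[-L',L']$ for all $j$.

For $M>0$ put
\[
k_0(y)=\exp\{-L'\sqrt{y^2+M^2}\},\qquad \lambda(y)=\frac{L'y}{\sqrt{y^2+M^2}}\in[-L',L'].
\]
Then $k_0\in\Alg$, $(\log k_0)'(y)=-\lambda(y)$, and $|(\log k_0)''|\le L'/M$. By Taylor's theorem,
\[
\left|\log\frac{k_0(y-v)}{k_0(y)}-\lambda(y)v\right|\le\frac{L'N^2}{2M}\qquad\text{for all }y\in\R,\ |v|\le N.
\]
It follows that $(k_0*\mu_j^0)(y)/k_0(y)-\widetilde{\mu_j^0}(\lambda(y))\to0$ uniformly in $y$ as $M\to\infty$. Fix $M$ so that $k_0*\mu_j^0\ge2\epsilon k_0$ for all $j$.

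It remains to control the tails. The series $\Gamma=\sum_{n\ge0}(\varrho/\epsilon)^{*n}$ converges in $\Alg$ to a nonnegative measure, and $\varrho*\Gamma=\epsilon(\Gamma-\delta_0)\le\epsilon\Gamma$. Set $k=k_0*\Gamma$. Then $\log k$ is $L'$-Lipschitz, $k*\mu_j^0\ge2\epsilon k$, and $k*\varrho\le\epsilon k$. Therefore
\[
k*\mu_j\ge k*\mu_j^0-k*\varrho\ge\epsilon k,
\qquad
k*\sigma\le\{e^{L'N}\sigma(\R)+\epsilon\}k. \qedhere
\]
\end{proof}

\begin{lemma}[Positive solutions of convolution systems]
\label{lem:system}
Let $B$ be a $(T-1)\times J$ matrix over $\Alg$. Suppose that, for every $\lambda\in\Lambda$, zero is interior to the convex hull of the columns of $\widetilde B(\lambda)$. Then there are positive functions $\nu_1,\ldots,\nu_J\in\Alg$ such that $B*\nu=0$.
\end{lemma}

\begin{proof}
The matrix $\widetilde B(\lambda)$ has full row rank. The orthogonal projection onto its null space,
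\[
\Pi(\lambda)=I-\widetilde B'(\widetilde B\widetilde B')^{-1}\widetilde B,
\]
is therefore continuous on $\Lambda$. At each $\lambda_0$, a small negative multiple of the sum of the columns is a convex combination of the columns. Hence $\widetilde B(\lambda_0)$ has a null vector $w^0$ with positive coordinates. For $\lambda$ near $\lambda_0$, $\Pi(\lambda)w^0$ is a positive null vector of $\widetilde B(\lambda)$. A partition of unity gives a continuous $w:\Lambda\to(0,\infty)^J$ with $\Pi(\lambda)w(\lambda)=w(\lambda)$.

Transforms of finitely supported measures are dense in $C(\Lambda)$ by the Stone--Weierstrass theorem. Choose $\omega\in\Alg^J$ with $\widetilde\omega$ so close to $w$ that $\Pi\widetilde\omega$ has positive coordinates on $\Lambda$. Put $G=B*B'$ and
\[
\mu=(\det G)*\omega-B'*(\adj G)*B*\omega .
\]
The identity $G*\adj G=(\det G)I$ holds over any commutative ring, so $B*\mu=0$. Moreover,
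\[
\widetilde\mu=\det(\widetilde B\widetilde B')\,\Pi\widetilde\omega
\]
has positive coordinates on $\Lambda$. Take $k$ from Lemma \ref{lem:positive} and set $\nu_j=k*\mu_j$. These functions are positive, and $B*\nu=k*B*\mu=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For a finite measure $Q$ on $\R^T$, let $\eta[Q]$ be the vector of functions
\[
\eta_t[Q](y)=Q\{v:v_1\le y\}-Q\{v:v_t\le y\},\qquad t=2,\ldots,T.
\]
The marginals of $Q$ are equal if and only if $\eta[Q]=0$ almost everywhere. For a nonnegative function $\nu\in\Alg$, write
\[
\nu\circ Q=\int Q(\,\cdot-a\1)\,\nu(a)\,da .
\]
When $\nu$ is a probability density, this is the law of $A\1+V$ for independent $A\sim\nu$ and $V\sim Q$. Let $Q^{(d)}$ denote the law of $V-d$. For $Q\in\mathcal P$, Fubini's theorem and \eqref{eq:u} show that $\eta_t[Q^{(d)}]\in\Alg$ and
\begin{equation}
\widetilde{\eta[Q^{(d)}]}(\lambda)=m_\lambda(Q,d),
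\qquad
\eta[\nu\circ Q]=\nu*\eta[Q].
\label{eq:eta}
\end{equation}

\begin{proof}[Proof of part (i)]
Fix $X=x$ outside a null set, write $d=d(x)$, and let $Q^W$ be the conditional law of $V$. Since $Y_t-x_t'b=A+V_t-d_t$, equation \eqref{eq:u} gives
\[
\E\big[u_\lambda(Y_t-x_t'b)-u_\lambda(Y_1-x_1'b)\mid X=x,W\big]=e^{\lambda A}m_{\lambda,t}(Q^W,d).
\]
By Assumption \ref{ass:tails} and \eqref{eq:obs-stationary}, the vector $e^{\lambda A}m_\lambda(Q^W,d)$ is integrable with mean zero for every $\lambda\in\Lambda$. It lies almost surely in the convex set $\{sm:s>0,\ m\in C_\lambda(d)\}$. In finite dimensions a convex set, closed or not, contains the mean of any integrable random vector that it contains almost surely. Hence $0\in C_\lambda(d)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $d^0\in\mathcal D^\circ$. For each $\lambda$, the set $C_\lambda(d^0)$ contains a simplex with zero in its interior. Its vertices are finite convex combinations, so zero is interior to the convex hull of finitely many vectors $m_\lambda(Q,d^0)$. This property survives small changes in the vectors, and $m_\lambda(Q,d)$ is continuous in $(\lambda,d)$. By compactness of $\Lambda$, there are $Q^1,\ldots,Q^J\in\M$ and an open set $O\ni d^0$ such that
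\begin{equation}
0\in\operatorname{int}\conv\{m_\lambda(Q^j,d):j\le J\}\qquad\text{for all }\lambda\in\Lambda,\ d\in O.
\label{eq:finite}
\end{equation}
In particular, $\mathcal D^\circ$ is open.

For $d\in O$, let $B(d)$ have columns $\eta[(Q^j)^{(d)}]$. By \eqref{eq:eta}, \eqref{eq:finite} and Lemma \ref{lem:system}, there are nonnegative functions $\nu_j\in\Alg$ with
\begin{equation}
B(d)*\nu=0,\qquad \sum_j\int\nu_j(a)\,da=1.
\label{eq:solution}
\end{equation}
At a history $x$ with $d(x)=d$, draw the type $W=(j,a)$ with density $\nu_j(a)$. Set $A=a$, draw $V$ from $Q^j$, and define $Y$ by \eqref{eq:model}. Assumptions \ref{ass:class} and \ref{ass:tails} hold. The vector $(Y_t-x_t'b)_{t\le T}$ has law $\sum_j\nu_j\circ(Q^j)^{(d)}$, whose marginals are equal by \eqref{eq:eta} and \eqref{eq:solution}. This is \eqref{eq:obs-stationary}.

These choices can be made measurably in $x$. Countably many of the sets $O$ cover $\mathcal D^\circ$, so it suffices to treat one. The map $d\mapsto B(d)$ is continuous in the norm of $\Alg$. The pairs $(d,\nu)$ with $\nu\ge0$ that satisfy \eqref{eq:solution} thus form a closed subset of the Polish space $O\times L^1(e^{L|y|}dy)^J$, with nonempty sections. The Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris1995} provides a universally measurable selection $d\mapsto\nu$. It agrees with a Borel map almost everywhere under the law of $d(X)$.
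\end{proof}

\begin{proof}[Proof of part (iii)]
Let $d\in\mathcal D$ and $\lambda\in\Lambda$, and write zero as a finite convex combination of vectors $m_\lambda(Q^j,d)$. Fix $t\ge2$ and translate the $t$th coordinate of every $Q^j$ by the same small number $s$. The translated laws are in $\M$. Since $u_\lambda$ is strictly increasing, coordinate $t$ of the combination takes the sign of $s$, while the other coordinates remain zero. Thus $C_\lambda(d)$ contains points on both sides of zero along every coordinate axis, and zero is interior to it.
\end{proof}

\subsection{Proofs for the classification}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Suppose (iii) holds. In any $\M$-structure with slope $\beta$, $\E[u_\lambda(Y_t-X_t'\beta)\mid X,W]$ does not depend on $t$. Integrating out $W$ and using \eqref{eq:u} gives
\begin{equation}
K_\lambda(Y_t\mid X)-K_\lambda(Y_s\mid X)=(X_t-X_s)'\beta.
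\label{eq:contrast}
\end{equation}
By Assumption \ref{ass:X} this determines $\beta$, so (ii) holds. Statement (ii) implies (i) because $\mathcal S\subseteq\M$.

Suppose (iii) fails, and fix $\lambda\in\Lambda$. For some $Q\in\M$ the vector $g=(\int u_\lambda\,dQ_t)_{t\le T}$ is not constant. Let $H:\R^T\to\R^{T-1}$ be the map $Hg=(g_t-g_1)_{t\ge2}$, so that $m_\lambda(Q,0)=Hg$. By symmetry, $C_\lambda(0)$ contains $Hg^\pi$ for every permutation $g^\pi$ of $g$.

These vectors average to zero. They also span $\R^{T-1}$. Indeed, for any $s\ne t$, choose a permutation with $g^\pi_s\ne g^\pi_t$ and subtract from it the vector with these two coordinates exchanged. The result is a nonzero multiple of $e_s-e_t$. Hence zero is interior to $C_\lambda(0)$. As $\lambda$ was arbitrary, $0\in\mathcal D^\circ$.

Since $\mathcal D^\circ$ is open and $X$ is bounded, there is a $b\ne\beta$ with $d(X)\in\mathcal D^\circ$ almost surely. Theorem \ref{thm:main}(ii) gives an observed law generated both by an $\M$-structure with slope $\beta$ and by a stationary structure with slope $b$. The latter is also an $\M$-structure, so (i) fails.

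Each $\mathcal E_\lambda$ is symmetric and contains $\mathcal S$. For the last claim it therefore suffices to show that no two of these classes are nested. Take one marginal $F$ that is nondegenerate with compact support, and let the others be point masses at $K_\lambda(F)$. Because $K_{\lambda'}(F)$ is strictly increasing in $\lambda'$, this law belongs to $\mathcal E_{\lambda'}$ only for $\lambda'=\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unit}]
We have $K_\lambda(\sigma V_t)=\sigma K_{\sigma\lambda}(V_t)$. If a unit-free class is contained in $\mathcal E_\lambda$, it is therefore contained in $\mathcal E_{\sigma\lambda}$ for every $\sigma\in(0,1)$. Letting $\sigma\to0$ gives $\M\subseteq\mathcal E_0$. The converse is part of Theorem \ref{thm:class}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conventional}}

\begin{proof}[Proof of part (i)]
The class $\M_0$ is symmetric. The permutation argument in the proof of Theorem \ref{thm:class} and the compactness argument leading to \eqref{eq:finite} apply to it. They give $Q^1,\ldots,Q^J\in\M_0$ such that the matrix $B$ with columns $\eta[Q^j]$ has a transform of full row rank on $\Lambda$. Replace each $Q^j$ by its $T!$ permutations. The rank is unchanged, and now the columns of $B$ sum to zero.

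Let $G=B*B'$, and let $F$ be the common marginal of $Q^0$. The transform of $\det G$ is positive on $\Lambda$. Apply Lemma \ref{lem:positive} with
\[
\mu_1=\det G,\qquad \sigma=\sum_{j,t}\big|(B'*\adj G)_{jt}\big|*F .
\]
Rescale $k$ so that $h=k*\det G$ integrates to one. Then $h\in\Alg$ is a density and $h\ge\epsilon k$. Assumption \ref{ass:tails} holds when $A\sim h$ and $V\sim Q^0$.

Consider a candidate $b$ and a history with $d=d(x)$ and $|d|=\max_t|d_t|\le1$. The residual vector at $b$ has law $P^d=h\circ(Q^0)^{(d)}$. Put $\zeta=\eta[(Q^0)^{(d)}]$, so that $\eta[P^d]=h*\zeta$. Each coordinate of $\zeta$ is bounded in absolute value by $F*\1_{[-|d|,|d|]}$. Define
\[
\nu^0=k*B'*(\adj G)*\zeta .
\]
Then $B*\nu^0=h*\zeta$. Because $k*\sigma\le Ck$ and $\log k$ is Lipschitz, $|\nu_j^0|\le C_1|d|k$ with $C_1$ independent of $d$. Set $\nu_j=\nu_j^0+C_1|d|k$. The columns of $B$ sum to zero, so
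\[
B*\nu=h*\zeta,\qquad 0\le\nu_j\le2C_1|d|\,h/\epsilon .
\]

Let $\Psi=\sum_j\nu_j\circ Q^j$. By \eqref{eq:eta}, $\eta[\Psi]=\eta[P^d]$. The $Q^j$ have bounded densities with compact support, and $Q^0$ has a positive continuous density. Hence $Q^j\le C_2(Q^0)^{(d)}$ uniformly in $|d|\le1$, and so $\Psi\le C_3|d|P^d$.

If $C_3|d|\le1/2$, then $P^d-\Psi$ is a positive measure with equal marginals. After normalization it belongs to $\mathcal S\subseteq\M$. Thus $P^d$ is a mixture of one stationary type and of types $(j,a)$ with effect $a$ and error law $Q^j$. The construction is explicit and measurable in $d$. As $X$ is bounded, it gives an $\M$-structure with slope $b$ for every $b$ in a ball around $\beta$.
\end{proof}

For part (ii) we use the theorem of \citet{schwartz1947} on mean-periodic functions, in the following form. Every nonzero translation-invariant subspace of $C(\R;\mathbb C)$ that is closed under uniform convergence on compact sets contains a function $e^{zy}$ with $z\in\mathbb C$. The proof shows that the model at a fixed slope is locally just identified in the sense of \citet{cs2018}.

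\begin{proof}[Proof of part (ii)]
Fix $x$. Let $f$ be the conditional density of $(Y_t-x_t'\beta)_{t\le T}$, which has equal marginals. Let $\mathcal N$ be the linear space of functions
\[
\varphi=\varphi_0+\sum_{i}c_iq^i\qquad\text{with}\quad\int\varphi=0.
\]
Here the sum is finite, $\varphi_0$ is a bounded function with compact support and equal marginals, and each $q^i$ is the density of a member of $\M_0$ translated along $\1$.

We may take all $c_i\ge0$. To do so, add a large multiple of the sum of the permutations of each $q^i$, and subtract it from $\varphi_0$. For small $s>0$, the function $f+s\varphi_0$ is positive and has equal marginals. Hence $f+s\varphi$ is the conditional density of $A\1+V$ in some $\M$-structure.

We claim that $\{\varphi/f:\varphi\in\mathcal N\}$ is dense in the mean-zero subspace of $L^2(f)$. Let $g\in L^2(f)$ satisfy $\int g\varphi=0$ for all $\varphi\in\mathcal N$. The function $g$ is locally integrable, and we must show that it is constant.

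Fix a bounded density $f_0$ on $\R$ with compact support. For any bounded density $q$ on $\R^T$ with compact support and marginals $q_t$, the function
\[
q-\sum_{t}f_0^{\otimes(t-1)}\otimes q_t\otimes f_0^{\otimes(T-t)}+(T-1)f_0^{\otimes T}
\]
has zero marginals, so it lies in $\mathcal N$. It follows that $g(v)=\sum_tg_t(v_t)$ almost everywhere, for locally integrable functions $g_t$. Taking $\varphi=f_1^{\otimes T}-f_0^{\otimes T}$, for any other such density $f_1$, shows that $y\mapsto\sum_tg_t(y)$ is constant almost everywhere.

Now fix $t\ne1$ and let $q$ be the density of a member of $\M_0$. Let $\varphi$ be the difference between $q$ and the density with coordinates $1$ and $t$ exchanged, translated by $a\1$. Then
\[
\int(g_t-g_1)(y+a)\{q_t(y)-q_1(y)\}\,dy=0\qquad\text{for all }a.
\]
Let $\gamma$ be the convolution of $g_t-g_1$ with a smooth function of compact support. The same identity holds for $\gamma$, and integration by parts gives
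\[
\int\gamma'(y+a)\,\eta_t[Q](y)\,dy=0\qquad\text{for all }a\in\R,\ Q\in\M_0 .
\]
Each $\eta_t[Q]$ has compact support. The continuous functions that satisfy these equations in place of $\gamma'$ therefore form a closed translation-invariant subspace. This subspace contains no exponential, since
\[
\int e^{zy}\eta_t[Q](y)\,dy=\int u_z\,dQ_t-\int u_z\,dQ_1,
\]
and by the hypothesis and symmetry the right-hand side is nonzero for some $Q\in\M_0$. Schwartz's theorem gives $\gamma'=0$. Hence every $g_t-g_1$ is constant. So is their sum $\sum_tg_t$, and therefore every $g_t$ is constant. This proves the claim.

Let $d=(x_t'\delta)_{t\le T}$. Under $P$, the residual vector at the slope $\beta+s\delta$ has density $f(\cdot+sd)$. Because $\nabla\sqrt f\in L^2$, this path is differentiable in quadratic mean, with mean-zero score $d'\nabla f/f$. The path $f+s\varphi$ has score $\varphi/f$. Therefore
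\[
\lim_{s\downarrow0}\frac1s\Big\|\sqrt{f(\cdot+sd)}-\sqrt{f+s\varphi}\Big\|_{L^2}
=\frac12\Big\|\frac{d'\nabla f-\varphi}{f}\Big\|_{L^2(f)},
\]
and by the claim the right-hand side can be made arbitrarily small. Apply this at each of the finitely many values of $x$, set $s=n^{-1/2}$, and take a diagonal sequence. We obtain $\M$-structures with slopes $\beta+\delta/\sqrt n$ whose observed laws have squared Hellinger distance $o(1/n)$ from $P$. The Hellinger and total variation distances between the $n$-fold products then tend to zero.
\end{proof}

\subsection{Proofs for minimax bias and estimation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The scalar $m_\lambda(Q,d)$ has the sign of $K_\lambda(Q_2)-K_\lambda(Q_1)-(d_2-d_1)$. By symmetry, $K_\lambda(Q_2)-K_\lambda(Q_1)$ has supremum $r(\lambda)$ and infimum $-r(\lambda)$ over $\M$. If $|d_2-d_1|<r_*$, both signs occur at every $\lambda$, so $d\in\mathcal D^\circ$. If $|d_2-d_1|>r_*$, only one strict sign occurs at $\lambda_*$, so $d\notin\mathcal D$. Part (i) follows from Theorem \ref{thm:main}.

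For part (ii), put $\kappa=\sum_x|a_x|$. The weights exist by Assumption \ref{ass:X}, and $\kappa>0$ because $c\ne0$. By linear programming duality there is a $\delta$ with $c'\delta=\kappa$ and $|\Delta x'\delta|\le1$ for all $x$. For any $0<s<r_*$, part (i) gives an $\M$-structure with slope $\beta$ that is equivalent to a stationary structure with slope $\beta+s\delta$. At its observed law, every $\theta$ that is consistent under stationarity equals $c'\beta+s\kappa$. Hence $\operatorname{Bias}(\theta)\ge r_*\kappa$.

The functional $\theta_*$ is consistent under stationarity by \eqref{eq:contrast}. To bound its bias we may assume $r_*<\infty$. In an $\M$-structure with slope $\beta$, put $R_t=Y_t-X_t'\beta$. The definition of $r(\lambda_*)$ and \eqref{eq:u} give
\[
\E[u_{\lambda_*}(R_2-r_*)\mid X,W]\le\E[u_{\lambda_*}(R_1)\mid X,W],
\]
and likewise with the periods exchanged. Integrating out $W$ yields
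\[
\big|K_{\lambda_*}(Y_2\mid X)-K_{\lambda_*}(Y_1\mid X)-\Delta X'\beta\big|\le r_* .
\]
Hence $|\theta_*-c'\beta|\le r_*\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:estimation}]
The loss $\ell_\lambda$ is strictly convex and grows at least linearly in both directions. Since $\E[ZZ']$ is positive definite, the population objective has a unique minimizer $\pi_t$. It is the unique solution of $\E[Zu_\lambda(Y_t-Z'\pi)]=0$.

Write $\pi=\gamma+E_t\beta(\lambda)$ and $R_t=Y_t-X_t'\beta(\lambda)$. By \eqref{eq:u}, the first-order condition becomes
\[
\E\big[Z\,u_\lambda\{K_\lambda(R_t\mid X)-Z'\gamma\}\big]=0.
\]
As in \eqref{eq:contrast}, $K_\lambda(R_t\mid X)$ does not depend on $t$. The solution $\gamma$ is therefore common to all periods, and so is $\E[e^{\lambda U_t}\mid X]$. It follows that $J$ does not depend on $t$ and that $E_s'(\pi_s-\pi_t)=\beta(\lambda)$ for $s\ne t$.

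The sample objective is convex and twice continuously differentiable. Its score has finite variance, and its Hessian is dominated near $\pi_t$ by a multiple of $e^{\lambda Y_t}$, because $Z$ is bounded. The matrix $J$ is positive definite. The standard consistency and linearization results for such objectives \citep[Theorems 2.7 and 3.1]{nm1994} give
\[
\sqrt n\{\widehat\pi_t(\lambda)-\pi_t\}=J^{-1}\frac1{\sqrt n}\sum_{i=1}^nZ_iu_\lambda(U_{it})+o_p(1).
\]
Averaging the contrasts gives the stated expansion. Joint normality follows from the central limit theorem across individuals.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arellano et al.(2026)]{ahw2026}
Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

\bibitem[Armstrong and Koles\'ar(2021)]{ak2021}
Armstrong, T. B., and M. Koles\'ar (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 77--108.

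\bibitem[Bonhomme and Weidner(2022)]{bw2022}
Bonhomme, S., and M. Weidner (2022). Minimizing sensitivity to model misspecification. \emph{Quantitative Economics} 13, 907--954.

\bibitem[Canay(2011)]{canay2011}
Canay, I. A. (2011). A simple approach to quantile regression for panel data. \emph{Econometrics Journal} 14, 368--386.

\bibitem[Chamberlain(1982)]{chamberlain1982}
Chamberlain, G. (1982). Multivariate regression models for panel data. \emph{Journal of Econometrics} 18, 5--46.

\bibitem[Chamberlain(1992)]{chamberlain1992}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

\bibitem[Chamberlain(2010)]{chamberlain2010}
Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.

\bibitem[Chen and Santos(2018)]{cs2018}
Chen, X., and A. Santos (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.

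\bibitem[Chernozhukov et al.(2013)]{cfhn2013}
Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

\bibitem[Einsiedler et al.(2003)]{emt2003}
Einsiedler, M., R. Mouat, and S. Tuncel (2003). When does a submodule of $(\R[x_1,\ldots,x_k])^n$ contain a positive element? \emph{Monatshefte f\"ur Mathematik} 140, 267--283.

\bibitem[Ghanem(2017)]{ghanem2017}
Ghanem, D. (2017). Testing identifying assumptions in nonseparable panel data models. \emph{Journal of Econometrics} 197, 202--217.

\bibitem[Huber(1964)]{huber1964}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Kechris(1995)]{kechris1995}
Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Khan and Tamer(2026a)]{kt2026a}
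Khan, S., and E. Tamer (2026a). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

\bibitem[Khan and Tamer(2026b)]{kt2026b}
Khan, S., and E. Tamer (2026b). Identification in linear quantile panel models. arXiv:2609.10925.

\bibitem[Manski(1987)]{manski1987}
Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55, 357--362.

\bibitem[Mu et al.(2024)]{mpst2024}
Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024). Monotone additive statistics. \emph{Econometrica} 92, 995--1031.

\bibitem[Nagumo(1930)]{nagumo1930}
Nagumo, M. (1930). \"Uber eine Klasse der Mittelwerte. \emph{Japanese Journal of Mathematics} 7, 71--79.

\bibitem[Newey and McFadden(1994)]{nm1994}
Newey, W. K., and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.

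\bibitem[Poincar\'e(1883)]{poincare1883}
Poincar\'e, H. (1883). Sur les \'equations alg\'ebriques. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 97, 1418--1419.

\bibitem[Pomatto et al.(2020)]{pst2020}
Pomatto, L., P. Strack, and O. Tamuz (2020). Stochastic dominance under independent noise. \emph{Journal of Political Economy} 128, 1877--1900.

\bibitem[Rosen(2012)]{rosen2012}
Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics} 166, 127--137.

\bibitem[Schwartz(1947)]{schwartz1947}
Schwartz, L. (1947). Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Annals of Mathematics} 48, 857--929.

\bibitem[Wooldridge(1999)]{wooldridge1999}
Wooldridge, J. M. (1999). Distribution-free estimation of some nonlinear panel data models. \emph{Journal of Econometrics} 90, 77--97.

\bibitem[Zellner(1986)]{zellner1986}
Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. \emph{Journal of the American Statistical Association} 81, 446--451.

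\end{thebibliography}

\end{document}
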